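# Uniqueness Sets Generated by the Aveiro Method Under Complete Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aveiro Method Under Complete Dictionary (AMUCD) of Mai and Qian converges without any assumption that its sampling points form a uniqueness set. We ask when the method produces a uniqueness set anyway. Let $f\in H^2(\mathbb D)$ not be a multiple of a Szegő kernel, and let $E_N(f)$ be its distance from the polynomials of degree less than $N$. We prove that the selected points form a uniqueness set whenever
$$\sum_{N\ge2}\frac{(\log E_N(f))^2}{N^2\log N}=\infty ,$$
in particular whenever the Taylor coefficients of $f$ are $O(e^{-c\sqrt k})$. The criterion is exact: every monotone bound on $E_N$ for which the series converges is satisfied by a function whose selected points form an infinite Blaschke sequence. The Paley-Wiener space behaves differently. There the method can stop after any prescribed number of steps, and infinite non-uniqueness sets occur at every rate of approximation that all the kernels satisfy.

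## 1. Introduction

We begin by recalling the setting of [6]. Let $\mathcal H$ be a reproducing kernel Hilbert space of holomorphic functions on a domain $\Omega\subset\mathbb C$ containing $0$. Assume that its kernels $k_p$ and all their derivatives in $\bar p$ are linearly independent. For a sequence $\{p_n\}$ in $\Omega$, put
$$\widetilde k_n=\frac{d^{m_n}}{d\bar p^{\,m_n}}k_p\Big|_{p=p_n},\qquad m_n=\#\{j<n:\ p_j=p_n\}.$$
Let $P_n$ be the orthogonal projection onto $V_n=\operatorname{span}\{\widetilde k_1,\dots,\widetilde k_n\}$, with $P_0=0$. Then $P_nf$ is the Aveiro approximant of $f$. We call $\{p_n\}$ a *uniqueness set* if no nonzero element of $\mathcal H$ vanishes on it, multiplicities being counted. The original Aveiro Method rests on the following fact, given in [3] for distinct points.

**Proposition 1.1.** *If $\{p_n\}$ is a uniqueness set, then $P_ng\to g$ for every $g\in\mathcal H$.*

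Mai and Qian [6] choose the points successively according to a given $f$:
$$p_n\in\arg\min_{p_n\in\Omega}\|f-P_nf\|. \tag{1}$$
The process stops if $P_nf=f$. This is AMUCD. It coincides with the pre-orthogonal greedy algorithm of [7] and, in the Hardy space, with the adaptive Fourier decomposition (AFD) of [8]. We call any sequence obtained in this way a *selected sequence* of $f$.

**Proposition 1.2** ([6, 8]). *In $H^2(\mathbb D)$ and in the Paley-Wiener space $W(\pi)$, the minimum in (1) is attained, and $P_nf\to f$ along every infinite selected sequence of $f$.*

So uniqueness sets are no longer a hypothesis. Whether the method really avoids them is another matter. If a selected sequence is a uniqueness set, then the points chosen for one function recover every function in the space. We study how this depends on the smoothness of $f$, measured by the error made when the point $0$ is used $N$ times:
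$$E_N(f)=\|f-P_Nf\|\qquad\text{for } p_1=\dots=p_N=0 .$$
In $H^2(\mathbb D)$ this is $(\sum_{k\ge N}|\hat f(k)|^2)^{1/2}$.

Our main result, Theorem 3.1, says that in $H^2(\mathbb D)$, apart from multiples of a single kernel, a nonincreasing bound $E_N(f)\le\varepsilon_N$ forces a uniqueness set if and only if
$$\sum_{N\ge2}\frac{(\log\varepsilon_N)^2}{N^2\log N}=\infty .$$
Equivalently, this is the condition under which the Takenaka-Malmquist system produced by AFD must be a basis of $H^2(\mathbb D)$.

It has been pointed out that this system need not be complete (e.g. [1, 6]), but we know of no earlier criterion. The closest information comes from Douglas, Shapiro and Shields [4]. A function with a Blaschke selected sequence is non-cyclic for the backward shift, and they show that a function holomorphic on a larger disc is either cyclic or rational. This settles the question for non-rational functions with exponentially decreasing $E_N$. It says nothing about rational functions. Nor does cyclicity follow from any subexponential bound, since such a bound is met by non-rational, non-cyclic sums $\sum\gamma_jk_{\lambda_j}$ with $\{\lambda_j\}$ a Blaschke sequence and $\gamma_j$ small enough. The threshold is therefore due to the selection principle itself.

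We use the observation of Qian, Wu, Qu and Wang [9, Lemma 1] that the remainder has an additional zero at the point just selected. The device of replacing $f$ by a different polynomial at each scale is borrowed from the Bernstein-Beurling theory of quasi-analyticity [2], where the decisive series is $\sum N^{-2}\log E_N$.

The paper is arranged as follows. In §2 we give two tools for constructing functions with a prescribed selected sequence. In §3 we prove the criterion in the Hardy space and then treat the Paley-Wiener space.

## 2. Prescribed Selections Under Complete Dictionary

Fix $p_1,\dots,p_{n-1}$. Let $\beta_n^p$ be a unit vector spanning $V_n\ominus V_{n-1}$ when the $n$-th point is $p$, and write $\beta_n=\beta_n^{p_n}$. Then (1) says that $p_n$ maximizes $|\langle f-P_{n-1}f,\beta_n^p\rangle|$. Set
$$\rho_n(p)=\sqrt{1-|\langle\beta_n,\beta_n^p\rangle|^2}.$$

**Lemma 2.1.** *Let $\{p_n\}$ be a finite or infinite sequence. Let $f=\sum c_n\beta_n\in\mathcal H$ with all $c_n\neq0$, and put $h_n=\sum_{m>n}c_m\beta_m$. Suppose that, for all $n$ and all $p\ne p_n$,*
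$$\rho_n(p)>0,\qquad |\langle h_n,\beta_n^p\rangle|\le\tfrac12|c_n|\,\rho_n(p)^2 .$$
*Then $\{p_n\}$ is the only selected sequence of $f$.*

*Proof:* Once $p_1,\dots,p_{n-1}$ have been selected, the remainder is $c_n\beta_n+h_n$. The quantity to be maximized equals $|c_n|$ at $p_n$. At any other point it is at most $|c_n|(\sqrt{1-\rho^2}+\rho^2/2)<|c_n|$, where $\rho=\rho_n(p)$. $\Box$

The quadratic bound requires $h_n$ to have an additional zero at $p_n$. This is an infinite triangular system for the coefficients, which we solve as follows.

**Lemma 2.2.** *Let $0<|\alpha_n|\le1/18$ and $|\gamma_{n,m}|\le3$ for $n\ge2$ and $m\ge n+2$. Then there are nonzero numbers $c_2=1,c_3,\dots$ with $|c_{n+1}|\le2|\alpha_n||c_n|$ and*
$$\alpha_nc_n+c_{n+1}+\sum_{m\ge n+2}\gamma_{n,m}c_m=0,\qquad n\ge2 .$$

*Proof:* With $c_{n+1}=t_nc_n$, the system becomes
$$t_n=-\alpha_n\Big(1+\sum_{m\ge n+2}\gamma_{n,m}t_{n+1}\cdots t_{m-1}\Big)^{-1}. \tag{2}$$
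For a fixed $M$, set $t_n=0$ for $n>M$ and define $t_M,\dots,t_2$ by (2). If $|t_j|\le1/9$ for all $j>n$, the sum in (2) has modulus at most $3/8$. Hence $|\alpha_n|/2\le|t_n|\le2|\alpha_n|\le1/9$, and by induction these bounds hold for $2\le n\le M$. Let $M\to\infty$ along a subsequence on which every $t_n$ converges. The bounds persist, and (2) passes to the limit by dominated convergence. $\Box$

## 3. Applications

### 3.1 Hardy space

For $a\in\mathbb D$ write
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad b_a(z)=\frac{z-a}{1-\bar az}=-a+\frac{(1-|a|^2)z}{1-\bar az}.$$
We denote the points by $a_n$ and put $\delta_n=1-|a_n|$. They form a uniqueness set exactly when $\sum\delta_n=\infty$.

**Theorem 3.1.**

(I) *Suppose that $f\in H^2(\mathbb D)$ is not a scalar multiple of any $e_a$, and that*
$$\sum_{N\ge2}\frac{(\log E_N(f))^2}{N^2\log N}=\infty, \tag{3}$$
*a condition understood to hold for polynomials. Then every selected sequence of $f$ is a uniqueness set.*

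(II) *Let $\{\varepsilon_N\}_{N\ge1}$ be positive and nonincreasing, with $\sum_{N\ge2}(\log\varepsilon_N)^2/(N^2\log N)<\infty$. Then there is an $f$ with $E_N(f)\le\varepsilon_N$ for all $N$ whose only selected sequence is an infinite Blaschke sequence of distinct points.*

We first fix some notation. Since $V_{n-1}^\perp=b_{a_1}\cdots b_{a_{n-1}}H^2$, we may take
$$\beta_n^a=b_{a_1}\cdots b_{a_{n-1}}e_a,\qquad\text{so that}\qquad \rho_n(a)=|b_{a_n}(a)|.$$
Let $S^*$ be the backward shift and let $T_a$ be the adjoint of multiplication by $b_a$. Then $T_a$ is a contraction, and
$$g=\langle g,e_a\rangle e_a+b_aT_ag,\qquad T_a=-\bar aI+(1-|a|^2)\sum_{k\ge1}a^{k-1}S^{*k}. \tag{4}$$
In particular, $T_a$ preserves the space $\mathcal P_N$ of polynomials of degree less than $N$.

The reduced remainders are $f_1=f$ and $f_{n+1}=T_{a_n}f_n$, so that $f-P_nf=b_{a_1}\cdots b_{a_n}f_{n+1}$. The point $a_n$ maximizes $|\langle f_n,e_a\rangle|$, and we put $c_n=\langle f_n,e_{a_n}\rangle$. For $R>1$ we write $\|g\|_R=\|g(R\,\cdot)\|$.

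**Lemma 3.2.** *Along a selected sequence, $f_{n+1}(a_n)=0$, and*
$$\|f_{n+1}\|\ge\tfrac12\sqrt{\delta_{n-1}\delta_n}\,\|f_n\|,\qquad n\ge2. \tag{5}$$
*Thus the sequence is infinite unless $f$ is a multiple of a kernel.*

The first assertion is [9, Lemma 1]. We repeat the short argument.

*Proof:* With $a=a_n$, formula (4) gives
$$|\langle f_n,e_z\rangle|^2=(1-|b_a(z)|^2)\,\Big|c_n+b_a(z)\frac{f_{n+1}(z)}{e_a(z)}\Big|^2 .$$
This has a maximum at $z=a$, and $c_n\ne0$. The first order term must vanish, so $f_{n+1}(a)=0$.

For $n\ge2$ it follows that $f_n\perp e_{a_{n-1}}$. Bessel's inequality for the vector $e_{a_n}$ now yields
$$\|f_{n+1}\|^2=\|f_n\|^2-|c_n|^2\ge|\langle e_{a_n},e_{a_{n-1}}\rangle|^2\|f_n\|^2\ge\tfrac14\delta_{n-1}\delta_n\|f_n\|^2.\qquad\Box$$

The main estimate bounds from below the part of the Blaschke sum needed to reduce the error from $e^{-L}$ to $e^{-2L}$. We follow the algorithm on a circle slightly larger than the unit circle. In that norm a point close to the boundary can achieve very little, while by (5) no point gains more than a power of $N$.

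**Lemma 3.3.** *Consider a selected sequence with $\|f_2\|=1$. Suppose that $N\ge300$, $10\log N\le L\le N$ and $E_N(f)\le e^{-4L}$. Let $J(L)=\{n:\ e^{-2L}<\|f_n\|\le e^{-L}\}$. Then*
$$\sum_{n\in J(L)}\delta_n\ge\frac{L^2}{144\,N\log N}.$$

*Proof:* By Proposition 1.2, $\|f_n\|$ decreases to $0$. Let $m$ and $m'$ be the first indices with $\|f_m\|\le e^{-L}$ and $\|f_{m'}\|\le e^{-2L}$. Then $3\le m\le m'$ and $J(L)=\{n: m\le n<m'\}$.

Let $q_1$ be the projection of $f$ onto $\mathcal P_N$, and let $q_{n+1}=T_{a_n}q_n\in\mathcal P_N$. With $\eta=e^{-4L}$ we have
$$\|f_n-q_n\|\le\eta\quad\text{for all }n,\qquad \eta\le N^{-20}\|f_n\|\le2N^{-20}\|q_n\|\quad\text{for }n<m'. \tag{6}$$

Firstly, we bound $\delta_n$ from below. For $q\in\mathcal P_N$ and $r=1-1/N$, the maximum principle applied to $z^{N-1}q(1/z)$ gives
$$\max_{|z|=r}|q|\ge r^{N-1}\|q\|_\infty\ge\|q\|_\infty/3 .$$
Hence $\max_a|\langle q,e_a\rangle|\ge\|q\|_\infty/(3\sqrt N)$. For $n<m'$, the maximality of $a_n$ and (6) give
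$$\sqrt{2\delta_n}\,\|q_n\|_\infty\ge|\langle q_n,e_{a_n}\rangle|\ge|c_n|-\eta\ge\frac{\|q_n\|_\infty}{3\sqrt N}-2\eta\ge\frac{\|q_n\|_\infty}{4\sqrt N}.$$
Thus $\delta_n\ge1/(32N)$. By (5), $\|f_{n+1}\|\ge\|f_n\|/(64N)$ for $2\le n<m'$. Using (6) again,
$$\|q_{n+1}\|\ge\frac{\|f_n\|}{100N}\ge\frac{\|q_n\|}{200N},\qquad 2\le n<m'. \tag{7}$$

Secondly, put $t=L/(2N)\le1/2$ and $R=1+t$. On $\mathcal P_N$ we have $\|q\|\le\|q\|_R\le e^{L/2}\|q\|$. By (7) with $n=m-1$, we have $\|q_m\|\ge e^{-L}/(100N)$. Also $\|q_{m'}\|\le2e^{-2L}$. Therefore
$$\log\frac{\|q_m\|_R}{\|q_{m'}\|_R}\ge\frac L2-\log(200N)\ge\frac L4. \tag{8}$$

Finally, we show that
$$\log\frac{\|q_n\|_R}{\|q_{n+1}\|_R}\le\frac{18\,\delta_n\log N}{t},\qquad m\le n<m'. \tag{9}$$
Summing (9) and comparing with (8) gives $\sum_{J(L)}\delta_n\ge Lt/(72\log N)$, which is the assertion of the lemma.

Suppose that $\delta_n\le t/6$. Since $\|S^{*k}q\|_R\le R^{-k}\|q\|_R$ and $\sum_{k\ge1}R^{-k}=1/t$, formula (4) gives
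$$\|q_{n+1}\|_R\ge\Big(1-\delta_n-\frac{2\delta_n}{t}\Big)\|q_n\|_R\ge\Big(1-\frac{3\delta_n}{t}\Big)\|q_n\|_R\ge e^{-6\delta_n/t}\|q_n\|_R .$$
This implies (9).

Suppose that $\delta_n>t/6$. We use the inequality
$$\|q\|\le N\|(1-wz)q\|,\qquad q\in\mathcal P_N,\ w\in\mathbb C. \tag{10}$$
For $|w|\le1$ it holds because $q\perp z^Nq$, so that $\|q\|\le\|(1-w^Nz^N)q\|$, while $|1-w^Nz^N|\le N|1-wz|$ on the unit circle. For $|w|>1$ it then follows from $|1-wz|=|w||1-z/\bar w|$ on the unit circle. By (4),
$$(1-\bar a_nz)q_n=\langle q_n,e_{a_n}\rangle\sqrt{1-|a_n|^2}+(z-a_n)q_{n+1}.$$
Apply (10) to $q_n(R\,\cdot)$ with $w=\bar a_nR$, and use (7):
$$\|q_n\|_R\le N\big(\|q_n\|+3\|q_{n+1}\|_R\big)\le N(200N+3)\|q_{n+1}\|_R\le N^3\|q_{n+1}\|_R .$$
Since $3<18\delta_n/t$, we again obtain (9). $\Box$

*Proof of Theorem 3.1 (I):* Condition (3) is unchanged when $f$ is multiplied by a nonzero constant, so we may assume $\|f_2\|=1$. Suppose that $\sum\delta_n<\infty$.

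For $j\ge1$, let $N_j$ be the least integer $N\ge\max(2^j,300)$ with $E_N(f)\le\exp(-2^{j+2})$. Put $u_j=4^j/(N_j\log N_j)$. If $2^j\ge10\log N_j$, Lemma 3.3 gives $u_j\le144\sum_{J(2^j)}\delta_n$, and the sets $J(2^j)$ are disjoint. For the remaining $j$ we have $u_j\le4^j\exp(-2^j/10)$. Hence $\sum u_j<\infty$.

In particular, there is $j_0$ such that $N_j>\max(2^j,300)$ for $j\ge j_0$. For these $j$, minimality and monotonicity show that $E_N(f)>\exp(-2^{j+2})$ for every $N<N_j$. Consequently no $E_N(f)$ is zero. Moreover, if $2^{j+2}\le-\log E_N(f)<2^{j+3}$ with $j\ge j_0$, then $N\ge N_j$. Thus, for a constant $C$,
$$(\log E_N(f))^2\le C+64\sum_{j:\,N_j\le N}4^j .$$
Since $\sum_{N\ge N_j}1/(N^2\log N)\le2/(N_j\log N_j)$, the series in (3) is at most $C'+128\sum u_j<\infty$. This is a contradiction. $\Box$

For part (II) we show that points alternating between the two ends of a diameter can be prescribed almost freely.

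**Lemma 3.4.** *Let $0<\delta_1\le1/144$ and $\delta_n/2\le\delta_{n+1}\le\delta_n$ for all $n\ge1$. There is an $f\in H^2(\mathbb D)$ whose only selected sequence is $a_n=(-1)^n(1-\delta_n)$, and such that*
$$E_N(f)\le5\exp\Big(2n-\frac{N\delta_n}{3}\Big)+2\prod_{j<n}\sqrt{\delta_j}\qquad\text{for all }n,N\ge1. \tag{11}$$

*Proof:* If $f=\sum c_m\beta_m$, then $f_n=\sum_{m\ge n}c_mb_{a_n}\cdots b_{a_{m-1}}e_{a_m}$. For $n\ge2$, the condition $f_n(a_{n-1})=0$ reads
$$\sum_{m\ge n}M_{n,m}c_m=0,\qquad M_{n,m}=\langle b_{a_n}\cdots b_{a_{m-1}}e_{a_m},e_{a_{n-1}}\rangle .$$
All $|M_{n,m}|$ are at most $1$. Since $a_n$ and $a_{n-1}$ have opposite signs, $0<M_{n,n}\le2\delta_{n-1}$. Since $a_{n+1}$ and $a_{n-1}$ have the same sign and $1/4\le\delta_{n+1}/\delta_{n-1}\le1$,
$$|M_{n,n+1}|=\sqrt{1-M_{n,n}^2}\,\langle e_{a_{n+1}},e_{a_{n-1}}\rangle\ge\sqrt{1-M_{n,n}^2}\,\frac{\sqrt{\delta_{n-1}\delta_{n+1}}}{\delta_{n-1}+\delta_{n+1}}\ge\frac13 .$$
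Divide the $n$-th equation by $M_{n,n+1}$ and apply Lemma 2.2. We obtain nonzero solutions with $c_2=1$ and
$$|c_{n+1}|\le12\delta_{n-1}|c_n|\le\sqrt{\delta_{n-1}}\,|c_n|\le|c_n|/12,\qquad n\ge2 .$$
Put $c_1=12$. Then $\sum|c_n|\le14$, and for all $n\ge1$,
$$\|f_{n+1}\|\le2|c_{n+1}|\le\min\Big\{\frac{|c_n|}{6},\ 2\prod_{j<n}\sqrt{\delta_j}\Big\}. \tag{12}$$
Since $b_{a_n}$ divides $f_{n+1}$,
$$|\langle h_n,\beta_n^a\rangle|=|\langle b_{a_n}f_{n+1},e_a\rangle|\le|b_{a_n}(a)|^2\|f_{n+1}\|.$$
By Lemma 2.1, $\{a_n\}$ is the only selected sequence of $f$.

To prove (11), let $R=1+\delta_n/2$. For $j\le n$ we have $1-|a_j|R\ge\delta_j/2$. Hence $\|e_{a_j}\|_R\le2$, and $|b_{a_j}|\le1+4R\le6$ on $|z|=R$. It follows that $\|P_nf\|_R\le28\cdot6^{n-1}\le5e^{2n}$. Now
$$E_N(f)\le R^{-N}\|P_nf\|_R+\|f_{n+1}\|,$$
and (11) follows from $\log R\ge\delta_n/3$ and (12). $\Box$

*Proof of Theorem 3.1 (II):* Let $L(N)=\max(0,-\log\varepsilon_N)$, and put $\ell_k=L(2^{k+1})+k$ for $k\ge1$. Since $L$ is nondecreasing, grouping the given series dyadically shows that $\sum\ell_k^2/(k2^k)<\infty$. We regularize $\ell_k$ by setting
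$$\Lambda_k=\sup_{i\ge1}\ \ell_i\min\{(4/3)^{k-i},(3/2)^{k-i}\}.$$
Using $i/k\le1+|k-i|$, we get
$$\frac{\Lambda_k^2}{k2^k}\le\sum_{i\ge1}(1+|k-i|)\Big(\frac89\Big)^{|k-i|}\frac{\ell_i^2}{i2^i}.$$
Consequently
$$\Lambda_k\ge\ell_k,\qquad\frac43\le\frac{\Lambda_{k+1}}{\Lambda_k}\le\frac32,\qquad\sum_k\frac{\Lambda_k^2}{k2^k}<\infty. \tag{13}$$

Put
$$d_k=18\Lambda_k2^{-k},\qquad \nu_k=\lceil6\Lambda_k/k\rceil+1\le8\Lambda_k/k.$$
Then $2/3\le d_{k+1}/d_k\le3/4$ and $d_k=O(\sqrt k\,2^{-k/2})$. Choose $k_0\ge32$ such that $d_k\le e^{-k/3}$ for $k\ge k_0$.

We build $\{\delta_n\}$ from consecutive blocks indexed by $k\ge k_0$. Block $k$ consists of $\nu_k$ strictly decreasing numbers in $(d_{k+1},d_k]$, the first being $d_k$. Lemma 3.4 applies and gives a function $f$. Its selected points are distinct, and by (13),
$$\sum_n\delta_n\le\sum_k\nu_kd_k\le144\sum_k\frac{\Lambda_k^2}{k2^k}<\infty .$$

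Let $2^k\le N<2^{k+1}$ with $k\ge k_0$, and let $n$ be the last index of block $k$. Then
$$n\le\frac{8}{k_0}\sum_{i\le k}\Lambda_i\le\Lambda_k,\qquad\frac{N\delta_n}{3}\ge\frac{2^kd_{k+1}}{3}\ge4\Lambda_k,\qquad\prod_{j<n}\sqrt{\delta_j}\le d_k^{(\nu_k-1)/2}\le e^{-\Lambda_k}.$$
By (11), $E_N(f)\le7e^{-\Lambda_k}\le7\varepsilon_N$. A sufficiently small nonzero multiple of $f$ satisfies the required bound for all $N$ and has the same selected sequence. $\Box$

**Remark**

(1) If $\hat f(k)=O(e^{-c\sqrt k})$ for some $c>0$, then $E_N(f)=O(e^{-c\sqrt N/2})$, and (3) holds. For the rates $\varepsilon_N=\exp(-\sqrt N/(\log\log N)^{\alpha})$, with $N$ large, a uniqueness set is forced exactly when $\alpha\le1/2$.

(2) Multiplicities must be counted in part (I). Taking $\delta_n\equiv\delta$ in Lemma 3.4, and $n=\lceil N\delta/12\rceil$ in (11), gives a function holomorphic on a larger disc whose selected sequence visits only two points. For this function AMUCD uses derivatives of the kernels of every order, so the complete dictionary cannot be truncated.

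(3) Exact maximization is also essential. Suppose one only asks for a fixed fraction $\tau<1$ of the maximum. Then any sequence of points is admissible for $\sum c_n\beta_n$ once the $c_n$ decrease fast enough, because $|c_n|\ge\tau\|f_n\|$.

### 3.2 Paley-Wiener space

The space $W(\pi)$ consists of the functions $f(z)=\frac1{2\pi}\int_{-\pi}^{\pi}F(t)e^{-izt}dt$ with $F\in L^2(-\pi,\pi)$. It carries the norm of $L^2(\mathbb R)$, and its kernels are
$$k_w(z)=s(z-\bar w),\qquad s(z)=\frac{\sin\pi z}{\pi z}.$$
The minimization (1) runs over all of $\mathbb C$. Here $E_N(f)$ is the distance in $L^2(dt/2\pi)$ from $F$ to $\mathcal P_N$. For real $x$ the kernel $k_x$ corresponds to $e^{ixt}$, so Taylor's formula gives
$$E_N(k_x)\le(\pi|x|)^N/N!. \tag{14}$$

**Theorem 3.5.**

(I) *For every integer $M\ge1$ there is an $f\in W(\pi)$ whose only selected sequence has exactly $M$ terms.*

(II) *Let $\varepsilon_N>0$ satisfy $(N!\,\varepsilon_N)^{1/N}\to\infty$. There is an $f\in W(\pi)$ with $E_N(f)\le\varepsilon_N$ for all $N\ge1$ whose only selected sequence is infinite and is not a uniqueness set.*

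The proof rests on two lemmas. The first supplies the hypothesis of Lemma 2.1.

**Lemma 3.6.** *Let $x_1,\dots,x_n$ be distinct real points. Suppose that $\beta_n$ has a real zero $w\notin\{x_1,\dots,x_n\}$ with $|w-x_n|\le3/2$. If $h\perp V_n$ and $h'(x_n)=0$, then for all complex $z\ne x_n$,*
$$\rho_n(z)>0,\qquad|\langle h,\beta_n^z\rangle|\le26\,\rho_n(z)^2\|h\| .$$

*Proof:* If $g\in W(\pi)$ vanishes at a real point $u$, then $g/(\cdot-u)\in W(\pi)$ and
$$\|g/(\cdot-u)\|\le2\|g\|. \tag{15}$$
Indeed, by translation we may take $u=0$. If $g$ corresponds to $F$, then $g/z$ corresponds to $i\int_{-\pi}^tF$. This primitive vanishes at $\pm\pi$, so (15) is Wirtinger's inequality.

Write $x=x_n$ and $\rho=\rho_n(z)$. On $V_{n-1}^\perp$, the functional $g\mapsto\langle g,\beta_n^z\rangle$ is a multiple of $g(z)$, or of $g'(z)$ if $z$ is an earlier point. In both cases
$$\langle(\cdot-u)g,\beta_n^z\rangle=(z-u)\langle g,\beta_n^z\rangle \tag{16}$$
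whenever $g$ and $(\cdot-u)g$ belong to $V_{n-1}^\perp$. Also $|\langle g,\beta_n^z\rangle|\le\rho\|g\|$ for $g\perp V_n$, since such a $g$ is orthogonal to $\beta_n$. Applying this to $h$ and to $h/(\cdot-x)$ gives
$$|\langle h,\beta_n^z\rangle|\le\rho\,\|h\|\min\{1,2|z-x|\}. \tag{17}$$

Now let $g=\beta_n/(\cdot-w)$. The function $(\cdot-x)g=\beta_n+(w-x)g$ is orthogonal to $V_n$, and its norm is at most $4$ by (15). Using (16) with $u=w$ and with $u=x$,
$$\sqrt{1-\rho^2}\,|z-x|=|z-w|\,|\langle(\cdot-x)g,\beta_n^z\rangle|\le4\rho\,(|z-x|+3/2).$$
If $\rho\le1/8$, this implies $|z-x|\le13\rho$. Hence $\min\{1,2|z-x|\}\le26\rho$ in every case. This shows that $\rho>0$, and (17) gives the stated bound. $\Box$

In the Hardy space, (5) limits the gain at each step. In $W(\pi)$ the oscillation of the kernel removes this limit.

**Lemma 3.7.** *Let $1\le M\le\infty$, $D_0=10$, and $D_n=100\cdot2^n$ for $n\ge1$. Let $\{c_n\}_{n=1}^M$ be positive, with $c_{n+1}\le c_n/(10D_{n-1})$. Then there are points*
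$$x_1=0,\qquad x_{n+1}=x_n+D_n+\theta_n,\qquad\theta_n\in[0,1],$$
*such that $\{x_n\}_{n=1}^M$ is the only selected sequence of $\sum c_n\beta_n$. Here $\beta_n$ is normalized by $\beta_n(x_n)>0$.*

*Proof:* For every choice of $\theta=(\theta_n)$ we have $x_m-x_j\ge50\cdot2^m$ when $j<m$. Hence
$$\sum_{j\ne m}|x_m-x_j|^{-1}\le\frac{m}{50\cdot2^m}\le\frac1{100}.$$
Since $|s(t)|\le1/(\pi|t|)$, the Gram matrices of the kernels are within $1/100$ of the identity as operators on $\ell^1$. Therefore
$$P_ng=\sum_{j\le n}\gamma_jk_{x_j},\qquad\sum_{j\le n}|\gamma_j|\le2\sum_{j\le n}|g(x_j)|. \tag{18}$$

Write $\sigma_n\beta_n=k_{x_n}-P_{n-1}k_{x_n}$. By (18), the coefficients of $P_{n-1}k_{x_n}$ have $\ell^1$ norm at most $1/100$, so $0.99\le\sigma_n\le1$. The function $\beta_n$ is real on $\mathbb R$ and depends continuously on $\theta$. As $s(3/2)<-1/5$, it changes sign on $(x_n,x_n+3/2)$. So it has the zero required in Lemma 3.6. Moreover $\|h_n\|\le c_n/99$. By Lemmas 3.6 and 2.1, it suffices to find $\theta$ such that
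$$\Phi_n(\theta):=h_n'(x_n)=\sum_{m>n}c_m\beta_m'(x_n)=0,\qquad 1\le n<M .$$

The functional $g\mapsto g'(x_n)$ is represented by $g_n=-s'(\cdot-x_n)$, whose norm is $\pi/\sqrt3<2$. Thus
$$\sigma_{n+1}\beta_{n+1}'(x_n)=g_n(x_{n+1})-(P_ng_n)(x_{n+1}).$$
We have $s'(0)=0$ and $|s'(t)|\le2/|t|$ for $|t|\ge1$. By (18), $|(P_ng_n)(x_{n+1})|\le1/(25\pi D_n)$. On the other hand, $s'(D)=(-1)^D/D$ at nonzero integers $D$. Hence, on the two faces $\theta_n=0$ and $\theta_n=1$, the number $\beta_{n+1}'(x_n)$ has constant and opposite signs, and modulus at least $1/(2D_n)$. The other terms of $\Phi_n$ contribute at most
$$2\|h_{n+1}\|\le4c_{n+2}<c_{n+1}/(2D_n),$$
where $c_m=0$ for $m>M$. So $\Phi_n$ also has opposite signs on these faces.

The Poincaré-Miranda theorem [5] states that a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for each $n$, its $n$-th component has opposite signs on the faces $\theta_n=0$ and $\theta_n=1$. This settles the case of finite $M$.

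For $M=\infty$, take solutions for the finite truncations of $\{c_n\}$ and pass to a subsequence on which every $\theta_n$ converges. The series defining $\Phi_n$ is dominated by $2\sum c_m$, so the limit solves all the equations. $\Box$

*Proof of Theorem 3.5:* Part (I) is contained in Lemma 3.7.

For (II), let $X_n=\sum_{1\le j<n}(D_j+1)$. Whatever $\theta$ is, $\beta_n$ is a combination of kernels at points of $[0,X_n]$, with coefficients of $\ell^1$ norm at most $2$. By (14) and the hypothesis,
$$E_N(\beta_n)\le2(\pi X_n)^N/N!\le C_n\varepsilon_N,$$
where $C_n$ is independent of $N$ and $\theta$. Apply Lemma 3.7 with $M=\infty$ and with $c_n$ so small that $\sum c_nC_n\le1$. Then $E_N(f)\le\varepsilon_N$.

Finally, (18) gives $\|P_nk_{-200}\|\le1/2$ for all $n$, whereas $\|k_{-200}\|=1$. By Proposition 1.1, $\{x_n\}$ is not a uniqueness set. $\Box$

**Remark**

(1) The hypothesis of Theorem 3.5 (II) holds as soon as $E_N(k_x)=O(\varepsilon_N)$ for every real $x$. Indeed, for $x\ne0$ the $N$-th normalized Legendre coefficient of $e^{ixt}$ has modulus asymptotic to $\sqrt{2N+1}\,(\pi|x|)^N/(2N+1)!!$, and $(2N+1)!!\le3^NN!$. So in $W(\pi)$ no rate shared by all the kernels forces a uniqueness set. In $H^2(\mathbb D)$, where $E_N(e_a)=|a|^N$, the shared rates are the subexponential ones, and Theorem 3.1 determines exactly which monotone ones do.

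(2) Smoothness in $W(\pi)$ could also be measured by the tails of the Shannon series. We have not determined whether there is a threshold on that scale.
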